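# Equivalence of Kernel Metrics: Schwartz-Distributions, Sign Changes and Tame Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernels define maximum mean discrepancies (MMDs) with the same topology, but these metrics are usually not comparable, even for two Gaussian kernels. We show that they become comparable on *tame* generative models. These are the models with a subanalytic generator and latent density, or with a piecewise affine generator of bounded complexity and a Gaussian latent variable. They include ReLU networks of fixed architecture and Gaussian mixtures with a fixed number of components. No injectivity, separation or non-degeneracy is assumed.

First, on a tame model with uniformly bounded supports, all smooth kernels that are characteristic to compactly supported Schwartz-distributions of mass zero define the same metric up to constant factors. This covers every smooth, translation-invariant, characteristic kernel. Second, without any support assumption, differences of characteristic functions satisfy a doubling inequality at every scale. Hence translation-invariant kernels are equivalent whenever their spectral densities are bounded, decay fast enough and are bounded below near the origin. Third, on a subanalytic model with bounded supports and $p$ parameters, $2p+1$ generic features reproduce the common metric up to constants. After adding Gaussian noise of fixed variance, this metric is also equivalent to total variation and to the square root of the Kullback-Leibler divergence. The constants depend on the model and the kernels, and are in general not explicit.

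**Keywords:** maximum mean discrepancy, characteristic kernel, Schwartz-distributions, generative models, doubling inequality, o-minimality

## 1. Introduction

To fit or compare generative models with an MMD (Dziugaite et al., 2015; Li et al., 2015), one must choose a kernel. How much does the resulting metric depend on this choice? The existing theory gives a topological answer: on a compact space, all continuous characteristic kernels have the same convergent sequences (Simon-Gabriel and Schölkopf, 2018; Simon-Gabriel et al., 2023). This says nothing about rates. For example, let $P_\theta$ have density $1+\sin\theta x$ with respect to the standard normal law. For the Gaussian kernel of bandwidth $\sigma$, the squared MMD between $P_\theta$ and $P_0$ is of order $\exp(-\theta^2\sigma^2/(2+\sigma^2))$ as $\theta\to\infty$. So even on a one-parameter model, no two bandwidths need give comparable metrics.

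We prove that this cannot happen on tame models (Definition 1). The reason involves the embeddings of Schwartz-distributions introduced by Simon-Gabriel and Schölkopf (2018). To compare two metrics, one must study *normalized* differences $P-Q$, whose limits need not be measures. For two merging Dirac masses the limit is a dipole. We show that, on a tame model with bounded supports, all such limits are non-zero distributions of bounded order. A smooth kernel that detects distributions therefore loses at most a constant factor.

Our first two results are the following relations. They hold for all $P,Q$ in a tame model, with an integer $M$ and constants that do not depend on $P,Q$:

$$\|P-Q\|_k\ \asymp\ \max_{|\alpha|\le M}|P(x^\alpha)-Q(x^\alpha)|, \tag{Equivalence}$$

$$\int_{|\xi|\le\lambda T}|\hat P-\hat Q|^2\,\mathrm d\xi\ \le\ C\lambda^{2M+d}\int_{|\xi|\le T}|\hat P-\hat Q|^2\,\mathrm d\xi\qquad(T>0,\ \lambda\ge1). \tag{Doubling}$$

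The first requires uniformly bounded supports and a smooth kernel that is characteristic to compactly supported distributions of mass zero (Theorem 11). The second requires no bound on supports or moments (Theorem 12). It implies, for instance, that all Gaussian MMDs are equivalent on the set of all ReLU networks of a given architecture with Gaussian input. Both relations are linear, whereas Łojasiewicz-type arguments only compare one metric with a power of the other.

The integer $M$ counts sign changes, and sometimes everything can be made quantitative. For two mixtures of $N$ Gaussians, dividing the bandwidth of the inverse multiquadric kernel by $\lambda\geq 1$ multiplies their MMD by at most $C^N\lambda^{4N-2}$. Here $C$ is an absolute constant, whatever the dimension, means and covariances (Theorem 14).

Our third group of results concerns models with bounded supports. If the model is subanalytic with $p$ parameters, then $2p+1$ generic features are equivalent to the full kernel (Theorem 15). If Gaussian noise of fixed variance is added to a tame model, then minimum MMD estimation is locally optimal up to a constant factor in the sample size, including at singular points (Theorem 16 and Corollary 17).

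Section 2 characterizes the bounded models on which smooth kernels are equivalent. Section 3 proves the inequalities for measures with few sign changes, and Section 4 applies them to tame models. Section 5 treats sketching and estimation. Section 6 discusses earlier work.

### 1.1. Definitions and Notations

Measures are finite, real and signed, and live on $\mathbb R^d$. Kernels and distributions are real. We write $\mu(f)=\int f\,\mathrm d\mu$ and $\hat\mu(\xi)=\mu(e^{-i\xi\cdot x})$. For a closed ball $B$, we set

$$E_\mu(T)=\int_{|\xi|\le T}|\hat\mu|^2\,\mathrm d\xi,\qquad [\mu]_M=\max_{|\alpha|\le M}|\mu(x^\alpha)|,\qquad \|f\|_{m,B}=\max_{|\alpha|\le m}\sup_B|\partial^\alpha f| .$$

A *model* $\mathcal G$ is a set of probability measures. It is *bounded* if one ball contains all their supports. The relation $a\asymp b$ means $ca\le b\le Ca$, with positive constants independent of $P,Q\in\mathcal G$.

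The MMD norm $\|\mu\|_k$ is the supremum of $\mu(f)$ over the unit ball of the reproducing kernel Hilbert space $\mathcal H_k$. Two kernels are *equivalent on* $\mathcal G$ if $\|P-Q\|_k\asymp\|P-Q\|_{k'}$. A continuous translation-invariant kernel has a spectral measure $\Lambda$, with $\|\mu\|_k^2=\int|\hat\mu|^2\,\mathrm d\Lambda$. It is characteristic iff $\Lambda$ has full support (Sriperumbudur et al., 2010). It is of class $\mathscr C^{(m,m)}$ iff $\Lambda$ has a finite moment of order $2m$. We put $g_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}$ and $g=g_1$.

*Smooth* means infinitely differentiable. We call $k$ *$\mathscr E$-characteristic* if it is smooth and $\|D\|_k>0$ for every compactly supported distribution $D\neq0$ with $D(1)=0$. We use three facts from Simon-Gabriel and Schölkopf (2018).

- **(K1)** If $k$ is smooth, then the unit ball of $\mathcal H_k$ is bounded for each $\|\cdot\|_{m,B}$ (their Corollary 4).
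- **(K2)** A smooth $k$ is $\mathscr E$-characteristic iff $\mathcal H_k+\mathbb R1$ is dense in $\mathscr C^\infty$ (their Theorem 6, applied to $k+1$).
- **(K3)** A smooth translation-invariant kernel is $\mathscr E$-characteristic if the support of $\Lambda$ has positive Lebesgue measure (their Theorem 18).

*Subanalytic* always means globally subanalytic. Appendix B recalls this notion and the facts (O1)–(O4) that we need from tame geometry.

**Definition 1 (Tame Models)** *A model is* tame *if it is of one of the following two types.*

- Subanalytic. *It consists of the laws $P_\theta$ of $G(\theta,Z)$, $\theta\in\Theta$, where $Z\in\mathbb R^\ell$ has Lebesgue density $\pi(\theta,\cdot)$, and $\Theta$, $G$, $\pi$ are subanalytic. Its number of parameters is $p=\dim\Theta$.*
- Piecewise Gaussian. *For some fixed $\ell$ and $K$, each member is the law of $G(Z)$ with $Z\sim N(0,I_\ell)$. Here $\mathbb R^\ell$ is covered by at most $K$ polyhedra with disjoint interiors, each defined by at most $K$ inequalities, and $G$ is affine on each interior. The polyhedra may depend on the member.*

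The first type includes networks of fixed architecture with uniform latent variable, semialgebraic layers (ReLU, max-pooling, normalization) and arbitrary weights. If the weights and latent variable range over compact boxes and the layers are continuous, it also allows analytic layers such as sigmoid, tanh, GELU and softmax. The second type includes ReLU networks with Gaussian input and arbitrary weights, with or without additive Gaussian noise. It also includes all mixtures of $N$ Gaussians, since one latent coordinate can select the component.

## 2. Models of Finite Order and Characteristic Kernels

We first identify the property of a bounded model that makes the choice of kernel irrelevant.

**Definition 2 (Finite Order)** *A model has* finite order *if there are a closed ball $B$ containing all supports, integers $m,M$ and a constant $C_1$ such that*

$$|P(f)-Q(f)|\le C_1\|f\|_{m,B}\,[P-Q]_M\qquad\text{for all }f\in\mathscr C^\infty,\ P,Q\in\mathcal G. \tag{1}$$

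Thus the normalized differences $(P-Q)/[P-Q]_M$ form a bounded set of distributions of order $m$. Their limits cannot vanish, because each has a moment of modulus one.

**Theorem 3** *For a bounded model, the following are equivalent.*

*(i) It has finite order.*

*(ii) There is an $M$ such that $\|P-Q\|_k\asymp[P-Q]_M$ for every $\mathscr E$-characteristic kernel $k$.*

*(iii) All smooth, translation-invariant, characteristic kernels are equivalent on it.*

*In (ii) one may take the $M$ of (1).*

**Proof** Assume (i) and let $\mu=P-Q$. By (1) and (K1), $\|\mu\|_k\le C[\mu]_M$. By (K2), for each $|\alpha|\le M$ there are $f_\alpha\in\mathcal H_k$ and $c_\alpha\in\mathbb R$ with $\|x^\alpha-f_\alpha-c_\alpha\|_{m,B}\le 1/(2C_1)$. Since $\mu(1)=0$, applying (1) to this error gives

$$|\mu(x^\alpha)|\le\|f_\alpha\|_{\mathcal H_k}\|\mu\|_k+\tfrac12[\mu]_M .$$

Taking the maximum over $\alpha$ and absorbing the last term proves (ii). By (K3), (ii) implies (iii). The remaining implication is proved in Appendix A.1. ■

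The condition on the kernel cannot be weakened (proof in Appendix A.2).

**Proposition 4** *A smooth kernel is equivalent to $g$ on every model of finite order iff it is $\mathscr E$-characteristic.*

In particular, separating measures is not enough. The kernel $k(x,y)=g(x^3,y^3)$ on $\mathbb R$ is smooth and metrizes weak convergence, but it maps the dipole $\partial\delta_0$ to zero. Accordingly, $\|\delta_h-\delta_0\|_k$ is of order $h^3$ as $h\downarrow0$, while $\|\delta_h-\delta_0\|_g$ is of order $h$.

## 3. Measures with Few Sign Changes

To verify (1), we need a condition that survives when $P$ and $Q$ merge. We use one that is invariant under multiplication of $P-Q$ by a scalar.

**Definition 5** *A measure $\nu$ on $\mathbb R$ has* at most $M$ sign changes *if $q\nu\ge0$ for some non-zero real polynomial $q$ of degree at most $M$. A measure on $\mathbb R^d$ has at most $M$ sign changes if this holds for its image under every projection $x\mapsto u\cdot x$, $|u|=1$.*

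### 3.1. Control by Finitely Many Moments

The next lemma uses the classical Chebyshev-Markov idea of interpolating at the sign changes (Karlin and Studden, 1966). Its bound does not depend on where they occur, even on an unbounded interval.

**Lemma 6** *Let $\nu$ be carried by a closed interval $J\subset\mathbb R$, possibly $J=\mathbb R$. Suppose that it has at most $M$ sign changes and that $\int|t|^M\mathrm d|\nu|<\infty$. Let $f$ be smooth and complex-valued, with*

$$A(f):=\max_{l\le M}\ \frac1{l!}\sup_J\big|\partial^l\big((t+i)^lf\big)\big|<\infty .$$

*Then $|\nu(f)|\le3^{M+1}A(f)\,[\nu]_M$.*

**Proof** Divide $q$ by its irreducible factors that have no zero in $J$; these have constant sign on $J$. We obtain nodes $t_1,\dots,t_n\in J$, possibly repeated, with $n\le M$, such that $q_n\nu$ has constant sign. Here $q_j=\prod_{a\le j}(t-t_a)$. Newton's interpolation formula reads

$$f(t)=\sum_{j<n}f[t_1,\dots,t_{j+1}]\,q_j(t)+f[t_1,\dots,t_n,t]\,q_n(t),$$

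where brackets denote divided differences (see de Boor, 2005). Put $c_j=\sup_{s\in J}|f[t_1,\dots,t_j,s]|$. Since $\int|q_n|\,\mathrm d|\nu|=|\nu(q_n)|$, we get

$$|\nu(f)|\le\sum_{j\le n}c_j|\nu(q_j)|. \tag{2}$$

For any smooth $h$ and any non-empty list of nodes $S$, the Leibniz rule gives

$$(t_a+i)\,h[t_a,S]=\big((t+i)h\big)[t_a,S]-h[S].$$

Applying it successively to $t_1,\dots,t_j$ yields

$$\prod_{a\le j}(t_a+i)\ f[t_1,\dots,t_j,s]=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\big((t+i)^{|I|}f\big)[(t_a)_{a\in I},s].$$

By the Hermite-Genocchi formula, a divided difference of order $l$ of $h$ is at most $\sup_J|\partial^lh|/l!$ in modulus. So each term on the right is bounded by $A(f)$, and $c_j\prod_{a\le j}|t_a+i|\le2^jA(f)$. On the other hand, expanding $q_j$ gives

$$|\nu(q_j)|\le[\nu]_M\prod_{a\le j}(1+|t_a|)\le2^{j/2}[\nu]_M\prod_{a\le j}|t_a+i| .$$

The $j$-th term of (2) is therefore at most $3^jA(f)[\nu]_M$. Summing over $j$ concludes. ■

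**Proposition 7** *Let $\mu$ be supported in $\{|x|\le R\}$ and have at most $M$ sign changes. Put $B=\{|x|\le R+1\}$ and $m=M+d+1$. Then, for all $\xi$ and all smooth $f$,*

$$|\hat\mu(\xi)|\le C(1+|\xi|)^M[\mu]_M\qquad\text{and}\qquad|\mu(f)|\le C\|f\|_{m,B}[\mu]_M, \tag{3}$$

*where $C$ depends only on $M$, $R$ and $d$.*

**Proof** Write $\xi=ru$ with $|u|=1$. Apply Lemma 6 to the projection $\nu$ of $\mu$ along $u$, with $J=[-R,R]$ and $f(t)=e^{-irt}$. Since $A(f)\le C(1+|r|)^M$ and $[\nu]_M\le C[\mu]_M$, the first bound follows.

Let $\chi$ be a smooth function supported in $B$ and equal to one on $\{|x|\le R\}$. Then $|\widehat{\chi f}(\xi)|\le C(1+|\xi|)^{-m}\|f\|_{m,B}$. The second bound follows from $\mu(f)=(2\pi)^{-d}\int\widehat{\chi f}(\xi)\hat\mu(-\xi)\,\mathrm d\xi$. ■

### 3.2. Doubling Inequalities

We now remove the assumptions on support and moments by localizing with a moving window. For a real, bounded, integrable $h$, Plancherel's theorem gives

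$$\int\Big|\int e^{-i\xi\cdot x}h(x-a)\,\mathrm d\mu(x)\Big|^2\mathrm da=(2\pi)^{-d}\int|\hat\mu(\eta)|^2|\hat h(\eta-\xi)|^2\,\mathrm d\eta. \tag{4}$$

**Theorem 8 (Doubling on the Line)** *There is an absolute constant $C$ such that every measure $\nu$ on $\mathbb R$ with at most $M$ sign changes satisfies*

$$E_\nu(\lambda T)\le C^{M+1}\lambda^{2M+1}E_\nu(T)\qquad\text{for all }T>0,\ \lambda\ge1 .$$

**Proof** Let $n=M+1$. Dilations preserve the hypothesis, so we may assume $T=2n$. The function $\rho(t)=(\sin t/t)^{2n}$ is non-negative, and $\hat\rho$ is supported in $[-2n,2n]$. For $j\le M$, the function $h_j=t^j\rho$ satisfies $|h_j|\le(\sin t/t)^2$. Hence $|\hat h_j|\le\pi$, and $\hat h_j$ is also supported in $[-2n,2n]$.

For $a\in\mathbb R$, define $\nu_a(f)=\int(f\rho)(t-a)\,\mathrm d\nu(t)$. This measure has at most $M$ sign changes and a finite $M$-th absolute moment. We apply Lemma 6 to it with $f(t)=e^{-irt}\rho(t)$, where $|r|\le6n\lambda$.

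On the strip $|\operatorname{Im}z|\le1/\lambda$, both $|\sin z|$ and $|\sin z/z|$ are at most $e$. Thus $|(z+i)^lf(z)|\le2^le^{8n}$ there, for $l\le M$. Cauchy's estimates give $A(f)\le(2\lambda)^Me^{8n}$, so

$$\Big|\int e^{-irt}\rho^2(t-a)\,\mathrm d\nu(t)\Big|^2\le C^n\lambda^{2M}\sum_{j\le M}\Big|\int h_j(t-a)\,\mathrm d\nu(t)\Big|^2 .$$

Integrate in $a$ and use (4) on both sides. After enlarging $C$,

$$\int|\hat\nu(\eta)|^2\,|\widehat{\rho^2}(\eta-r)|^2\,\mathrm d\eta\le C^n\lambda^{2M}E_\nu(2n).$$

Now integrate over $|r|\le6n\lambda$. The function $\widehat{\rho^2}$ is supported in $[-4n,4n]$. So for $|\eta|\le2n\lambda$, the $r$-integral of $|\widehat{\rho^2}(\eta-r)|^2$ equals $2\pi\int\rho^4\ge(\sin1)^{8n}$. We obtain

$$(\sin1)^{8n}E_\nu(2n\lambda)\le12n\,C^n\lambda^{2M+1}E_\nu(2n),$$

which is the claim. ■

In $\mathbb R^d$ we cannot simply integrate this inequality over directions, because of the Jacobian $r^{d-1}$. A second window removes this difficulty. From now on, $\omega$ denotes either $(1+|x|^2)^{-d}$ or $e^{-|x|^2/2}$. In both cases $\omega(0)=1$, $\hat\omega(0)>0$, and $\hat\omega$ decays faster than any power.

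**Proposition 9** *Suppose that $\omega(\tau(\cdot-a))\mu$ has at most $M$ sign changes for all $a\in\mathbb R^d$ and $\tau>0$. Then $E_\mu(\lambda T)\le C\lambda^{2M+d}E_\mu(T)$ for all $T>0$ and $\lambda\ge1$, where $C$ depends only on $M$ and $d$.*

**Proof** Put $s=2M+d$ and $S=\int|\hat\mu(\eta)|^2(1+|\eta|)^{-s-1}\mathrm d\eta$, which is finite. Let $H(\xi)$ be the common value of both sides of (4) for $h=\omega$. The right-hand side shows that $H\le CS$ on the unit ball.

Apply Theorem 8 to the projection of $\omega(\cdot-a)\mu$ along $u$, and integrate in $a$. For $\lambda\ge1$ this gives

$$\int_{-\lambda}^\lambda H(ru)\,\mathrm dr\le C\lambda^{2M+1}\int_{-1}^1H(ru)\,\mathrm dr\le C\lambda^{2M+1}S .$$

In polar coordinates, with $r^{d-1}\le\lambda^{d-1}$, we get $\int_{|\xi|\le\lambda}H\le C\lambda^sS$. By (4) we also have

$$\int_{|\xi|\le2\lambda}H\ \ge\ (2\pi)^{-d}E_\mu(\lambda)\int_{|\xi|\le1}|\hat\omega|^2 .$$

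Hence, for some $C_2\ge1$,

$$E_\mu(\lambda)\le C_2\lambda^sS\qquad(\lambda\ge1). \tag{5}$$

Let $T_0=2^{s+2}C_2$. Splitting $\{|\eta|>T_0\}$ into dyadic shells and using (5),

$$S\le E_\mu(T_0)+\sum_{j\ge0}(2^jT_0)^{-s-1}C_2(2^{j+1}T_0)^sS=E_\mu(T_0)+S/2 .$$

So $S\le2E_\mu(T_0)$, and (5) proves the claim for $T=T_0$. The hypothesis is invariant under dilations of $\mu$, which gives every other $T$ with the same constant. ■

## 4. Kernel Metrics on Tame Models

### 4.1. Tame Models Have Few Sign Changes

Take $\omega=(1+|x|^2)^{-d}$ for a subanalytic model and $\omega=e^{-|x|^2/2}$ for a piecewise Gaussian one.

**Proposition 10** *For every tame model there is an $M$ with the following property. If $\mu$ is a real linear combination of at most four members, then $\omega(\tau(\cdot-a))\mu$ has at most $M$ sign changes, for all $a\in\mathbb R^d$ and $\tau\ge0$.*

The case $\tau=0$ concerns $\mu$ itself. Combinations of four members are needed in Section 5.1.

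**Proof** Consider the distribution function

$$F(y,t)=\int\mathbf 1\{u\cdot x\le t\}\,\omega(\tau(x-a))\,\mathrm d\mu(x),$$

where $y$ collects $u$, $a$, $\tau$, the four coefficients and the parameters of the four members. We first show that $F$ is definable in an o-minimal structure.

For a subanalytic model, $F$ is a parametric integral of a subanalytic function over the latent space, so (O3) applies.

For a piecewise Gaussian model, take as parameters the coefficients of all polyhedra and affine maps, and let them range freely. Then $F$ is a linear combination of at most $4K$ terms

$$\int\mathbf 1\{Az\le b,\ u\cdot(Lz+c)\le t\}\ e^{-\tau^2|Lz+c-a|^2/2-|z|^2/2}\,\mathrm dz .$$

Complete the square. Each term becomes the probability of a polyhedron under a normal law with covariance $(I+\tau^2L^\top L)^{-1}$ and semialgebraic mean, times a factor built from semialgebraic functions and $\exp$. This is definable by Lemma 18 in Appendix A.3.

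By (O1), there is an $n$, independent of $y$, such that $F(y,\cdot)$ is monotone on each interval complementary to some set of at most $n$ points. The projected measure has constant sign on each of these open intervals; where it vanishes, assign either sign. Let $q$ have a simple root at each point where the sign switches, and a double root at each of the other points. Then $q$ or $-q$ satisfies Definition 5, with $M=2n$. ■

### 4.2. Equivalence of Kernels

We can now prove the two main results.

**Theorem 11 (Bounded Models)** *Every bounded tame model has finite order. More precisely, let $\mathcal G$ be any bounded model whose differences $P-Q$ have at most $M$ sign changes. Then it has finite order, and*

$$\|P-Q\|_k\asymp[P-Q]_M$$

*for each of the following kernels:*

*(i) every $\mathscr E$-characteristic kernel;*

*(ii) every translation-invariant $k\in\mathscr C^{(M,M)}$ whose spectral support has positive Lebesgue measure, in particular every characteristic one.*

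**Proof** Proposition 10 provides $M$ for a tame model. Proposition 7 gives (1), and Theorem 3 gives (i). In case (ii), the upper bound follows by squaring the first inequality of (3) and integrating against $\Lambda$. For the lower bound, let $k'$ have spectral measure $e^{-|\xi|^2}\Lambda$. Then $\|\cdot\|_k\ge\|\cdot\|_{k'}$, and $k'$ is $\mathscr E$-characteristic by (K3). ■

So Gaussian and inverse multiquadric kernels of any bandwidth, sufficiently smooth Matérn kernels and sinc kernels all define the same metric up to constants. Any convergence rate between members of the model transfers from one of them to all the others.

**Theorem 12 (Arbitrary Tame Models)** *For every tame model there are $M$ and $C$ such that the following hold for all $P,Q\in\mathcal G$.*

*(i) For all $T>0$ and $\lambda\ge1$, $E_{P-Q}(\lambda T)\le C\lambda^{2M+d}E_{P-Q}(T)$.*

*(ii) For all $\sigma>0$ and $\lambda\ge1$,*

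$$\lambda^{-d/2}\|P-Q\|_{g_\sigma}\le\|P-Q\|_{g_{\sigma/\lambda}}\le C\lambda^M\|P-Q\|_{g_\sigma}.$$

*(iii) $\|P-Q\|_k\asymp\|P-Q\|_g$ for every translation-invariant $k$ with a spectral density $w$ such that $(1+|\xi|)^{2M+d+1}w(\xi)$ is bounded and $w$ is bounded below by a positive constant near the origin.*

**Proof** Propositions 9 and 10 give (i). Let $\mu=P-Q$. For (ii), write

$$\|\mu\|^2_{g_\sigma}=c_d\,\sigma^d\int|\hat\mu|^2e^{-\sigma^2|\xi|^2/2}\mathrm d\xi=c_d\,\sigma^d\int_0^\infty E_\mu(t/\sigma)\,te^{-t^2/2}\,\mathrm dt, \tag{6}$$

with $c_d=(2\pi)^{-d/2}$. The lower bound holds because $E_\mu$ is non-decreasing, and the upper bound follows from (i) with $T=t/\sigma$.

For (iii), choose $T\le1$ such that $w\ge c>0$ on $\{|\xi|\le T\}$. By (i), $\|\mu\|_k^2\ge cE_\mu(T)\ge c'E_\mu(1)$. Again by (i),

$$\|\mu\|_k^2\le C\sum_{j\ge0}2^{-j(2M+d+1)}E_\mu(2^j)\le C'E_\mu(1).$$

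So $\|\mu\|_k^2\asymp E_\mu(1)$, and the same holds for $g$. ■

A condition at the origin is unavoidable on unbounded models. If $w$ is bounded and continuous, a change of variables shows that $\tau^d\|N(0,\tau^2I)-N(0,2\tau^2I)\|_k^2$ converges to a positive multiple of $w(0)$ as $\tau\to\infty$. So a kernel with $w(0)=0$ is not equivalent to $g$ on the centered Gaussians.

### 4.3. Explicit Exponents and Dimension-Free Bounds

For several standard models, $M$ is explicit and independent of $d$. The next two results are proved in Appendix A.4.

**Proposition 13** *The difference $P-Q$ has at most $M$ sign changes in each of the following cases.*

*(i) $M=2N-1$, and $P$ and $Q$ have at most $N$ atoms each and no other mass.*

*(ii) $M=4N-2$, and $P$ and $Q$ are mixtures of $N$ Gaussians, possibly degenerate.*

*(iii) $M=2V(\ell+1)$, and each of $P,Q$ is the image of the uniform law on $[0,1]^\ell$ under a map that is affine on the simplices of a triangulation with at most $V$ vertices.*

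*In cases (i) and (ii), Theorem 12 holds with the stated $M$.*

**Theorem 14** *Let $k_\sigma(x,y)=(1+|x-y|^2/\sigma^2)^{-1/2}$. There is an absolute constant $C$ such that, in every dimension, every $\mu$ with at most $M$ sign changes satisfies*

$$\lambda^{-1/2}\|\mu\|_{k_\sigma}\le\|\mu\|_{k_{\sigma/\lambda}}\le C^{M+1}\lambda^M\|\mu\|_{k_\sigma}\qquad(\sigma>0,\ \lambda\ge1).$$

**Example 1 (Sharpness)** Let $M=2N-1$, $|u|=1$ and

$$\mu_h=2^{1-M}\sum_{j=0}^M(-1)^j\binom Mj\delta_{jhu}.$$

This is a difference of two probability measures with $N$ atoms each. As $h\downarrow0$, $h^{-M}\mu_h$ converges to a multiple of the distribution $\partial_u^M\delta_0$. Moreover, $h^{-M}|\hat\mu_h(\xi)|$ converges to $2^{1-M}|u\cdot\xi|^M$ and is bounded by it. So the powers of $\lambda$ in the upper bounds of Theorems 8, 12 and 14 cannot be lowered for this $M$.

By Fatou's lemma, a bound $\|\mu_h\|_k\le C\|\mu_h\|_g$ forces $\int|u\cdot\xi|^{2M}\mathrm d\Lambda<\infty$. With Theorem 11, this gives an exact threshold. On the $N$-atom probability measures in a ball, a continuous, translation-invariant, characteristic kernel is equivalent to $g$ iff it belongs to $\mathscr C^{(2N-1,2N-1)}$.

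Finally, the Wasserstein distance between the two measures is proportional to $h$, while their Gaussian MMD is of order $h^M$. So the common metric of Theorem 11 is in general not equivalent to a Wasserstein distance.

## 5. Sketching and Estimation

### 5.1. Finitely Many Features Suffice

A *feature family* is a real-analytic function $\varphi:\mathbb R^q\times\mathbb R^d\to\mathbb R$ such that no non-zero compactly supported distribution annihilates all the functions $\varphi(w,\cdot)$. Examples are $\cos(\xi\cdot x+b)$ and $\tanh(\xi\cdot x+b)$, with $w=(\xi,b)$. Indeed, differentiating in $\xi$ at $\xi=0$ shows that all moments of an annihilating distribution vanish.

**Theorem 15** *Let $\mathcal G$ be a bounded subanalytic model with $p$ parameters, $\varphi$ a feature family and $n=2p+1$. For Lebesgue-almost every $(w_1,\dots,w_n)$ and every $\mathscr E$-characteristic $k$,*

$$\max_{j\le n}\big|(P-Q)(\varphi(w_j,\cdot))\big|\asymp\|P-Q\|_k .$$

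*The constants depend on the $w_j$. For each $p\geq1$, there is such a model on which no $2p$ features suffice.*

**Proof** Take $M$ from Proposition 10, and let $z(\mu)$ be the vector of moments of $\mu$ up to order $M$. By Theorem 11, $[P-Q]_M>0$ when $P\ne Q$. Let $\mathcal S$ be the set of all $(P-Q)/[P-Q]_M$ with $P\neq Q$, and let $Z=z(\mathcal S)$. By (O3) and (O2), $Z$ is definable, and its compact closure $\bar Z$ has dimension at most $2p$.

If $\mu,\mu'\in\mathcal S$, then $\mu-\mu'$ is a combination of four members of the model. So (3) gives

$$|\mu(f)-\mu'(f)|\le C\|f\|_{m,B}\,|z(\mu)-z(\mu')| .$$

Thus $z(\mu)\mapsto\mu$ is well defined, and is Lipschitz for the norm dual to $\|\cdot\|_{m,B}$. It extends continuously to a map $z\mapsto D_z$ on $\bar Z$. Each $D_z$ is a distribution supported in $B$. It is non-zero because its moment vector is $z\ne0$.

The function $F(z,w)=D_z(\varphi(w,\cdot))$ is continuous. For each $z$, it is analytic in $w$ and not identically zero. Fix a compact cube $W\subset\mathbb R^q$. The restriction of $\varphi$ to $W\times B$ is subanalytic, so $F$ is definable on $Z\times W$ by (O3). Taking the closure of its graph, it is definable on $\bar Z\times W$.

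For each $z$, the zero set of $F(z,\cdot)$ in $W$ has empty interior, hence dimension at most $q-1$. By (O2), the set

$$\{(z,w_1,\dots,w_n)\in\bar Z\times W^n:\ F(z,w_j)=0\text{ for all }j\}$$

has dimension at most $2p+n(q-1)<nq$. Its projection to $W^n$ is therefore a null set. Now exhaust $\mathbb R^q$ by cubes. For almost every $(w_j)$, the continuous function $\max_j|F(z,w_j)|$ has no zero on $\bar Z$, so it lies between two positive constants. Theorem 11 gives the claimed equivalence.

For the last statement, fix $2p+3$ points and take all probability measures carried by at most $p+1$ of them. This model is the $p$-skeleton of a $(2p+2)$-simplex. By the van Kampen-Flores theorem (see Matoušek, 2003), it has no continuous injection into $\mathbb R^{2p}$. ■

### 5.2. Generators with Gaussian Noise

Fix $\sigma>0$ and let $\mathcal G_\sigma=\{P*N(0,\sigma^2I):P\in\mathcal G\}$. On this model the kernel need not even be smooth. We write TV, KL and $\chi^2$ for total variation, Kullback-Leibler divergence and chi-squared divergence.

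**Theorem 16** *Let $\mathcal G$ have finite order, for example let it be bounded and tame. Let $k$ be continuous, translation-invariant and characteristic. Then, on $\mathcal G_\sigma$,*

$$\|P-Q\|_k^2\asymp\mathrm{TV}(P,Q)^2\asymp\mathrm{KL}(P,Q)\asymp\chi^2(P,Q).$$

**Proof** Since $k$ is bounded, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ show that each quantity is at most a constant times the next. It remains to bound $\chi^2$ by the squared MMD.

Let $P_0,Q_0\in\mathcal G$ be the noiseless measures, $\mu=P_0-Q_0$, and $\phi$ the noise density. With $m$, $M$ and $B$ as in (1),

$$\|\phi(y-\cdot)\|_{m,B}\le Ce^{C|y|}\phi(y)\qquad\text{and}\qquad\inf_{x\in B}\phi(y-x)\ge ce^{-C|y|}\phi(y).$$

Hence (1) gives

$$\chi^2(P,Q)=\int\frac{\mu(\phi(y-\cdot))^2}{Q_0(\phi(y-\cdot))}\,\mathrm dy\le C'[\mu]_M^2\int e^{3C|y|}\phi(y)\,\mathrm dy,$$

and the last integral is finite. Finally, $\|P-Q\|_k=\|\mu\|_{k'}$, where $k'$ has spectral measure $e^{-\sigma^2|\xi|^2}\Lambda$. This kernel is $\mathscr E$-characteristic, so $[\mu]_M\le C\|\mu\|_{k'}$ by Theorem 3. ■

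Let $Q_n$ be the empirical measure of $n$ independent draws from a law $Q$. Let $P_n^*\in\mathcal G_\sigma$ be a measurable estimator that minimizes $\|\cdot-Q_n\|_k$ up to an error $n^{-1/2}$. For a pseudometric $L$ on $\mathcal G_\sigma$, which plays the role of a loss, define

$$\Omega_P(\epsilon)=\sup\{L(P,P'):P'\in\mathcal G_\sigma,\ \|P-P'\|_k\le\epsilon\}.$$

**Corollary 17** *Under the assumptions of Theorem 16, there are $c,C>0$, independent of $n$, $L$, $Q$ and $P\in\mathcal G_\sigma$, such that the following hold.*

*(i) For every law $Q$, $\ \mathbb E\,\chi^2(P_n^*,P)\le C\big(1/n+\mathrm{TV}(P,Q)^2\big)$.*

*(ii) If $Q=P$ and $t>0$, then $L(P_n^*,P)\le\Omega_P(t/\sqrt n)$ with probability at least $1-C/t^2$.*

*(iii) For every $r<\Omega_P(c/\sqrt n)$, there is a $P'\in\mathcal G_\sigma$ with $\|P-P'\|_k\le c/\sqrt n$ such that every estimator has loss at least $r/2$ with probability at least $1/4$, under $P$ or under $P'$.*

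**Proof** By the triangle inequality,

$$\|P_n^*-P\|_k\le2\|Q_n-Q\|_k+2\|Q-P\|_k+n^{-1/2}.$$

Also $\mathbb E\|Q_n-Q\|_k^2\le k(0,0)/n$. Theorem 16 now gives (i), and Markov's inequality gives (ii).

For (iii), choose such a $P'$ with $L(P,P')>r$. For $c$ small enough, Theorem 16 gives $n\,\mathrm{KL}(P,P')\le1/2$. By Pinsker's inequality, the two error probabilities of any test between $P$ and $P'$ then sum to at least $1/2$. Apply this to the test that selects $P$ when the estimate is at $L$-distance less than $r/2$ from $P$. ■

Thus one estimator attains the best local rate for every loss and at every point of the model, up to a constant factor in $n$. The rate need not be known, and the Fisher information may be singular or undefined.

## 6. Conclusion

### 6.1. Related Literature

The topological comparison of MMDs was developed by Sriperumbudur et al. (2010) and Simon-Gabriel and Schölkopf (2018). Theorem 12 of the latter paper was corrected for non-compact spaces by Simon-Gabriel et al. (2023), and we do not use it. Barp et al. (2024) applied distribution embeddings to Stein discrepancies. On the quantitative side, Vayer and Gribonval (2023) bound Wasserstein distances by a power of the MMD on suitable model sets. Pegoraro (2026) determines sharp moduli with which certain Fourier kernels control smooth test functions.

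The closest precedents for Theorems 11 and 16 concern finite mixtures. Wu and Yang (2020) compare moments through Newton interpolation. Doss et al. (2023) show that the usual divergences between bounded finite Gaussian location mixtures are equivalent to moment distances. Bandeira et al. (2020) bound such divergences by series of moments, and Wei et al. (2023) analyze minimum distance estimators of finite mixing measures, including MMD estimators. For families that depend analytically on a compact parameter, control by finitely many Taylor coefficients is also familiar from the theory of Bautin ideals (Françoise and Yomdin, 1997). To our knowledge, no linear comparison of kernels was available for general non-smooth generators, and no comparison at all scales for their unbounded families. The MMD error bound in the proof of Corollary 17 is standard (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022).

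Normalized differences and dipoles are central to the work of Gribonval et al. (2021), who prove restricted isometry properties for separated mixtures. Theorem 15 needs no separation, but unlike their results it has no explicit constants. The dimension count behind $2p+1$ is known for injectivity (Sontag, 2002; Amir et al., 2023). Our addition is to carry it out on the limiting distributions, which yields a Lipschitz bound.

For measures with $M+1$ atoms, Theorem 8 is an $L^2$ form of Turán's lemma (see Nazarov, 1993). In general, it is a quantitative form of the Sturm-Hurwitz principle that a spectral gap forces oscillation (Eremenko and Novikov, 2004). Band-limited functions with prescribed signs also give stability in super-resolution (Morgenshtern and Candès, 2016). Bounding the monotonicity changes of a subanalytic volume function in order to estimate a Fourier integral is an idea used by Basu et al. (2021).

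### 6.2. Open Questions and Closing Remarks

On a compact space, separating measures makes a continuous kernel metrize weak convergence. We have shown that, on a bounded tame model, separating Schwartz-distributions fixes the metric of a smooth kernel up to constants. Within that class, the kernel affects constants but not rates.

These constants may be very large. Our general bound on $M$ is not effective, and Example 1 shows that the cost of changing the bandwidth can be exponential in the model size. So our results do not make kernel selection unimportant in practice. Two questions seem most pressing. The first is how the best $M$ depends on the depth and width of a network. The second is whether the results extend to activations such as tanh combined with an untruncated Gaussian latent variable, a case that Definition 1 does not cover. An analogue of Proposition 10 would be enough to extend Theorems 11 and 12 to it.

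## Appendix A. Proofs

### A.1. Proof of Theorem 3 Continued

Assume (iii). Let $\mathcal S$ be the set of all $(P-Q)/\|P-Q\|_g$ with $P\ne Q$, and let $a_j=\sup_{\mu\in\mathcal S}E_\mu(2^j)$. Each $a_j$ is finite, because the spectral density of $g$ is bounded below on balls.

Suppose that $a_j=O(2^{sj})$ fails for every $s$. Choose $1\le j_1<j_2<\cdots$ with $a_{j_s}\ge4^{sj_s}$, and add

$$\sum_{s\ge1}2^{-sj_s}\,\mathbf 1\{|\xi|\le2^{j_s}\}$$

to the spectral density of $g$. The result has full support and finite moments of all orders, so it defines a smooth characteristic kernel $k$. But $\sup_{\mathcal S}\|\mu\|_k^2\ge2^{sj_s}$ for all $s$, which contradicts (iii).

Hence $\int|\hat\mu|^2(1+|\xi|)^{-2m}\mathrm d\xi$ is bounded on $\mathcal S$ for some $m$. Take $B$ and $\chi$ as in Proposition 7. Cauchy-Schwarz and Plancherel, applied to $\chi f$, give $|\mu(f)|\le C_3\|f\|_{m,B}$ on $\mathcal S$.

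By (K1) and the Arzelà-Ascoli theorem, the unit ball of $\mathcal H_g$ is totally bounded for $\|\cdot\|_{m,B}$. Polynomials are dense, so there are finitely many polynomials such that each element of this ball is within $1/(2C_3)$ of one of them. If $M$ is their largest degree, then $1=\|\mu\|_g\le\frac12+C[\mu]_M$ on $\mathcal S$. So $[\mu]_M$ is bounded below on $\mathcal S$, which gives (1). ■

### A.2. Proof of Proposition 4

One direction is Theorem 3. Conversely, let $D\ne0$ be compactly supported, with $D(1)=0$ and $\|D\|_k=0$. Polynomials are dense in $\mathscr C^\infty$, so after rescaling we have $D(x^\alpha)=1$ for some $\alpha$.

Let $D_n$ be the mollification of $D$ at scale $1/n$. For suitable $m$ and $B$, each $D_n$ is a smooth function of integral zero supported in $B$, and

$$|D_n(f)|\le C\|f\|_{m,B},\qquad|D_n(f)-D(f)|\le C\|f\|_{m+1,B}/n .$$

Discarding finitely many $n$, we may assume $D_n(x^\alpha)\in[0.9,1.1]$. Let $U$ be uniform on $B$. Choose $\epsilon_n>0$ such that $\epsilon_{n+1}\le\epsilon_n/2$ and $U+\epsilon_nD_n\ge0$.

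Consider the model formed by $U$ and all $U+\epsilon_nD_n$. Each difference is a multiple of some $D_n-tD_{n'}$ with $0\le t\le1/2$, whose $\alpha$-moment is at least $0.35$. So the model has finite order. However, by (K1) and (K3), $\|D_n\|_k\to0$ while $\|D_n\|_g\to\|D\|_g>0$. ■

### A.3. Gaussian Probabilities of Polyhedra

**Lemma 18** *For $Y\sim N(0,\Sigma)$ in $\mathbb R^n$, let $F_n(b,\Sigma)=\Pr(Y\le b)$. Then $F_n$ is definable in the structure of (O4), jointly in $b$ and the positive semidefinite matrix $\Sigma$.*

**Proof** We argue by induction, with $F_0=1$. On the connected open set where $\Sigma$ is positive definite, $F_n$ is smooth. Conditioning on $Y_j=b_j$ shows that $\partial_{b_j}F_n$ is the density of $Y_j$ at $b_j$, times $F_{n-1}$ evaluated at rational functions of $(b,\Sigma)$. So $\partial_{b_j}F_n$ is definable, and so are its derivatives.

The heat equation for the normal density gives the identities of Plackett (1954):

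$$\partial_{\Sigma_{jl}}F_n=\partial_{b_j}\partial_{b_l}F_n\quad(j<l),\qquad\partial_{\Sigma_{jj}}F_n=\tfrac12\partial_{b_j}^2F_n .$$

Thus all first derivatives of $F_n$ are definable, and (O4) applies. For singular $\Sigma$, dominated convergence gives

$$F_n(b,\Sigma)=\lim_{\epsilon\downarrow0}F_n(b+\epsilon\mathbf 1,\Sigma+\epsilon^4I),$$

and such limits preserve definability. ■

### A.4. Proofs of Proposition 13 and Theorem 14

**Proof** [of Proposition 13] (i) A projection of $P-Q$ has at most $2N$ atoms. Place a root of $q$ between any two consecutive atoms of opposite sign.

(ii) A non-zero linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2(n-1)$ zeros (Kalai et al., 2010). This settles the case where the projected variances are positive and distinct. In general, perturb the variances and normalize the resulting polynomials to have unit coefficient norm. A subsequence converges to some $q\neq0$. The inequality $q\nu\ge0$ passes to the limit when tested on non-negative, compactly supported continuous functions.

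(iii) The image of the uniform law on an $\ell$-simplex under a real affine function is either a point mass or has a density that is a polynomial of degree at most $\ell-1$ between the images of the vertices (Curry and Schoenberg, 1966). So a projection of $P-Q$ has at most $2V$ knots, with at most $\ell-1$ sign changes between consecutive knots. Using at most two roots at each knot gives $\deg q\le4V+2V(\ell-1)$.

Finally, a Gaussian window maps a point mass or a Gaussian to a multiple of a measure of the same kind. So the bounds in (i) and (ii) also hold for the windowed differences of Proposition 9. ■

**Proof** [of Theorem 14] If $U\sim N(0,I_d)$, then $k_\sigma(x,y)=\mathbb E\,g_\sigma(U\cdot x,U\cdot y)$. Hence $\|\mu\|_{k_\sigma}^2=\mathbb E\|\nu_U\|_{g_\sigma}^2$, where $\nu_U$ is the image of $\mu$ under $x\mapsto U\cdot x$. Each $\nu_U$ has at most $M$ sign changes. Formula (6) with $d=1$ and Theorem 8 give

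$$\lambda^{-1}\|\nu_U\|^2_{g_\sigma}\le\|\nu_U\|^2_{g_{\sigma/\lambda}}\le C^{M+1}\lambda^{2M}\|\nu_U\|^2_{g_\sigma}.$$

Take expectations and square roots. ■

## Appendix B. Background on Tame Geometry

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$, called *definable* sets. It contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is. Compositions, closures, derivatives and limits in a real variable preserve definability.

The *globally subanalytic* sets form the structure generated by the restrictions to compact cubes of functions that are analytic near those cubes. Adding the exponential function gives the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). We use the following results.

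- **(O1)** If $F(y,t)$ is definable, then there is an $n$ such that, for each $y$, one can remove at most $n$ points from $\mathbb R$ so that $F(y,\cdot)$ is monotone on each remaining interval (van den Dries, 1998, Chapter 3).
- **(O2)** Definable maps and closures do not increase dimension. A definable set whose projection has dimension at most $a$, and whose fibers have dimension at most $b$, has dimension at most $a+b$. A definable subset of $\mathbb R^n$ has dimension less than $n$ iff it has empty interior, and it is then a null set (van den Dries, 1998, Chapters 3 and 4).
- **(O3)** If $f(y,z)$ is subanalytic and integrable in $z$ for every $y$, then $\int f(y,z)\,\mathrm dz$ is a polynomial in subanalytic functions of $y$ and their logarithms. In particular, it is definable in $\mathbb R_{\mathrm{an},\exp}$ (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3).
- **(O4)** The Pfaffian closure of $\mathbb R_{\mathrm{an},\exp}$ is o-minimal. In it, a smooth function on a connected, open, definable set is definable as soon as all its first partial derivatives are (Speissegger, 1999).
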